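# Deficiency in the Estimation of Integrated Squared Density Derivatives

Claude

*Autonomous unpublished manuscript*

AMS subject classification: primary 62G05, secondary 62G20, 62C20.

Key words and phrases: Deficiency, integrated squared derivative, kernel estimators, optimal kernel, second-order minimax risk.

**Abstract:** When a density lies in a Sobolev ball of order $p>2m+\frac14$, many estimators of the integral of its squared $m$-th derivative attain the information bound. We ask how closely an arbitrary estimator can approach that bound. The minimax excess of mean squared error over the bound is shown to be positive and of exact order $n^{-8(p-m)/(4p+1)}$. Its constant is identified, locally and globally, in terms of a Gaussian minimax problem, and is attained when the ball is known. Among kernel estimators with the corresponding order of bandwidth, the best one, shifted by a constant, comes within a factor 1.25 of the local optimum but never attains it. No estimator has the optimal order of excess for two values of $p$.

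## 1. Introduction

Hall and Marron (1987) showed that kernel estimators of $\theta_m=\int (f^{(m)})^2$ have mean squared error of order $n^{-1}$ when the density $f$ is smooth enough. Bickel and Ritov (1988) found the least smoothness which permits this, $2m+\frac14$, together with the best constant and the best rates for rougher densities. See also Laurent (1997) and Giné and Nickl (2008).

Above the threshold this theory cannot separate estimators with very different kernels and bandwidths. Hall and Marron, in their Remark 4.3, suggested separating bandwidths by a second-order expansion, that is, by deficiency in the sense of Hodges and Lehmann (1970). This raises a further question. Is the second-order term a defect of the kernel method, or must every estimator pay it? Even its sign is unclear, since for distribution functions smoothing takes the risk below the information bound (Golubev and Levit, 1996). For quadratic functionals the second-order results known to us concern particular families of estimators. The closest is that of Butucea and Meziani (2011), in a Gaussian sequence model.

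Section 2 writes the kernel estimators in spectral form and introduces a nonlinear correction. Section 3 gives a lower bound for all estimators over a Sobolev ball, and shows that the corrected estimator attains it. The Bickel–Ritov rate turns out to continue past the threshold, as the size of the second-order term. That section also finds the best kernel and shows that ignorance of the smoothness has a cost. Section 4 discusses the results and their antecedents, and the appendix contains the proofs.

## 2. The Estimators

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on the line. Write $g^\dagger(\omega)=\int e^{i\omega x}g(x)dx$, and put

$$\|g\|_s^2=(2\pi)^{-1}\int|\omega|^{2s}|g^\dagger(\omega)|^2d\omega,\qquad \theta_s=\theta_s(f)=\|f\|_s^2 .$$

Throughout, $m\ge0$ is an integer, $p>2m+\frac14$ is real, and $\mathcal F=\mathcal F_{p,M}$ is the class of densities with $\theta_p\le M$, where $M>0$. Define

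$$\nu=p-m,\qquad \alpha=\frac{4\nu}{4p+1},\qquad h=n^{-2/(4p+1)},\qquad r=h^{2\nu}.$$

Then $\frac12<\alpha<1$ and $r=n^{-\alpha}=n^{-1}h^{-2m-1/2}$.

The statistic $I_n(\omega)=\{n(n-1)\}^{-1}\sum\sum_{i\ne j}\cos\omega(X_i-X_j)$ is unbiased for $|f^\dagger(\omega)|^2$. For an even function $W$ let

$$U(W)=\pi^{-1}\int_0^\infty\omega^{2m}W(h\omega)I_n(\omega)d\omega .$$

The two estimators of Hall and Marron, with kernel $K$ and bandwidth $h/b$, correspond to $W(u)=K^\dagger(u/b)^2$ and $W(u)=K^\dagger(u/b)$. We call $W$ *regular* if, for some $C$,

$$|W(u)|\le C(1+|u|)^{-2m-2},\qquad |W(u)-W(0)|\le C|u|^{2\nu}.$$

This covers sufficiently smooth kernels of order at least $2\nu$.

The corrected estimator treats the frequencies near $1/h$ separately. Given an integer $N\geq2$, put $u_j=N^{-1}(1+N^{-1})^j$ for $0\le j\le k$, where $k$ is the first index with $u_k\ge N$. Let $W_0$ be the indicator of $|u|\le u_0$. For $j\ge1$ let $W_j$ be the indicator of $u_{j-1}<|u|\le u_j$, and put $Z_j=U(W_j)/r$. Given $A>0$, put

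$$\hat v=2\pi^{-2}\int_0^AI_n(\omega)d\omega,\qquad \hat\ell=M-\pi^{-1}\int_0^A\omega^{2p}I_n(\omega)d\omega .$$

These estimate the noise level $v_f=2\theta_0/\pi$ and the part of $M$ not used at low frequencies. The estimator is

$$U(W_0)+r\,G(Z_1,\ldots,Z_k,\hat v,\hat\ell),\tag{2.1}$$

where $G$ is a smooth function of compact support, chosen in the appendix.

## 3. Second-Order Rates and Constants

The efficient influence function is $\psi_f=2\{(-1)^mf^{(2m)}-\theta_m\}$, and the information bound is $\sigma^2(f)/n$ with $\sigma^2(f)=\int\psi_f^2f$. The *excess risk* of an estimator $T$ is

$$\Delta_n(T,f)=E_f(T-\theta_m)^2-\sigma^2(f)/n .$$

Integrals in $u$ are over $(0,\infty)$. For a real function $g$ put $a_g(u)=\pi^{-1}h^{-2p-1}|g^\dagger(u/h)|^2$, so that

$$\|g\|_s^2=h^{2p-2s}\int u^{2s}a_g(u)du.\tag{3.1}$$

With $\bar\psi=n^{-1}\sum\psi_f(X_i)$, define $Z(W)$ by

$$U(W)=W(0)(\theta_m+\bar\psi)+rZ(W).$$

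In particular $Z_j=Z(W_j)$ for $j\geq1$.

**Lemma 3.1:** *Let $W$ be regular, and let $N$, $A$ and $G$ be fixed. As $n\to\infty$,*

(a) *uniformly over $\mathcal F$,*

$$EZ(W)=\int u^{2m}\{W-W(0)\}a_f\,du,\qquad \operatorname{var}Z(W)=v_f\int u^{4m}W^2du+o(1);$$

(b) *along any sequence in $\mathcal F$ with $v_f\to v$, the law of $Z(W)-EZ(W)$ tends to the normal law with mean zero and variance $v\int u^{4m}W^2du$;*

(c) *uniformly over $\mathcal F$, both $E\{\bar\psi Z(W)\}$ and $E\{\bar\psi\,G(Z_1,\ldots,Z_k,\hat v,\hat\ell)\}$ are $o(r)$.*

The lemma suggests the following Gaussian problem. Observe

$$dY(u)=a(u)du+v^{1/2}d\mathbb B(u),\qquad u>0,\tag{3.2}$$

where $\mathbb B$ is Brownian motion and $a\ge0$ is square integrable with $\int u^{2p}a\le\ell$. Let $R(v,\ell)$ be the minimax mean squared error for estimating $\int u^{2m}a$. Rescaling $Y$ and $u$ shows that

$$R(v,\ell)=\gamma\,v^\alpha\ell^{2-2\alpha},$$

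where $\gamma=R(1,1)$ depends only on $m$ and $p$. Put

$$\Gamma(f)=v_f^{\alpha}\{M-\theta_p(f)\}^{2-2\alpha},\qquad \mathcal F(f_0,\delta)=\{f\in\mathcal F:\|f-f_0\|_0\le\delta\}.$$

**Theorem 3.2:** *Let $p>2m+\frac14$.*

(a) *For every $f_0\in\mathcal F$, every $\delta>0$ and all estimators $T_n$,*

$$\liminf_{n\to\infty}\ n^{2\alpha}\sup_{\mathcal F(f_0,\delta)}\Delta_n(T_n,f)\ge\gamma\,\Gamma(f_0).$$

(b) *There are estimators $T_n^*$ of the form (2.1), depending only on $m$, $p$ and $M$, such that for every $f_0\in\mathcal F$,*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\ n^{2\alpha}\sup_{\mathcal F(f_0,\delta)}\Delta_n(T_n^*,f)=\gamma\,\Gamma(f_0).\tag{3.3}$$

(c) *The same estimators attain the global limit*

$$\lim_{n\to\infty}n^{2\alpha}\inf_T\sup_{\mathcal F}\Delta_n(T,f)=\gamma\,(2C_p/\pi)^\alpha(\zeta M)^{\alpha/(2p+1)}\{(1-\zeta)M\}^{2-2\alpha},$$

*where $\zeta=2\nu/\{2\nu+(4m+1)(2p+1)\}$ and $C_p<\infty$ is the supremum of $\theta_0\theta_p^{-1/(2p+1)}$ over densities with $\theta_p<\infty$.*

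We have no closed form for $\gamma$. The next theorem compares it with the constant for kernel estimators, which is explicit. Define

$$J=\int_0^1u^{4m}(1-u^{2\nu})^2du=\frac{8\nu^2}{(4m+1)(2p+2m+1)(4p+1)},$$

$$\gamma_1=(J/\alpha)^\alpha\{4(1-\alpha)\}^{\alpha-1},\qquad \tau^2=4\nu/(4m+1).$$

**Theorem 3.3:** *Let $p>2m+\frac14$.*

(a) *Suppose $\ell=M-\theta_p(f_0)>0$. Consider the estimators $U(W)+c_n$, where $W$ is continuous and regular, $W(0)=1$, and $c_n$ is nonrandom. Their smallest value of the limit in (3.3) is $\gamma_1\Gamma(f_0)$. It is attained by*

$$W(u)=(1-|u/b|^{2\nu})_+,\qquad b^{4p+1}=\frac{\nu\ell^2}{(4m+1)Jv_{f_0}},\qquad c_n=\tfrac12rb^{-2\nu}\{M+\theta_p(f_0)\}.$$

(b) *The constants satisfy*

$$\max\left\{\frac45,\ \frac{\tau^2+1}{\tau^2+\pi^2}\right\}\le\frac{\gamma}{\gamma_1}<1 .$$

These estimators use the value of $p$. The last result shows that this cannot be avoided without loss.

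**Theorem 3.4:** *Let $p'>p>2m+\frac14$ and $M'>0$. If $\sup_{\mathcal F_{p',M'}}\Delta_n(T_n,f)\le Cn^{-2\alpha-\epsilon}$ for some $C,\epsilon>0$, then*

$$\liminf_{n\to\infty}\ (n^2/\log n)^{\alpha}\sup_{\mathcal F_{p,M}}\Delta_n(T_n,f)>0 .$$

## 4. Discussion

**Remark 4.1:** Powell and Stoker (1996) choose bandwidths for kernel U-statistics by second-order expansion. Butucea and Meziani (2011) bound the second-order risk of quadratic estimators in a Gaussian sequence model, and conjecture that their bounds are sharp minimax. In the density model, Theorems 3.2 and 3.3 show that kernel estimators have the minimax exponent but not the local minimax constant.

The weight function and shift in Theorem 3.3, and the reduction to a linear problem such as (3.2), go back to the first-order theory of Donoho and Nussbaum (1990). The additional difficulty here is that the term of interest lies beneath an error of larger order. Lemma 3.1(c) and the identity (A.9) remove that error.

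**Remark 4.2:** Write the mean squared error as $\sigma^2/(n-d_n)$, so that $d_n$ counts the observations lost. An excess of order $n^{-2\alpha}$ corresponds to $d_n$ of order $n^{(8m+2)/(4p+1)}$. For $\theta_2$, the functional used in plug-in bandwidth selection, this is $n^{2/3}$ when $p=6.5$. It falls to $n^{1/2}$ only at $p=8.75$.

**Remark 4.3:** Hall and Marron observed that the ranking of their two estimators depends on the kernel. Once the kernel is optimized as in Theorem 3.3 they tie, because the best $W$ is nonnegative and so may be written as either $K^\dagger$ or $(K^\dagger)^2$. By part (b), their relative loss against the best of all estimators vanishes as $p\to\infty$.

**Remark 4.4:** Hall and Marron deleted the nonrandom terms with $i=j$, and Jones and Sheather (1991) restored them. At the present bandwidth those terms total a multiple of $rh^{-1/2}$. The best shift $c_n$ therefore restores a positive fraction of them, of order $h^{1/2}$.

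**Remark 4.5:** The constant $C_p$ is that of a Nash inequality for densities. For $p=1$ it equals $(27/16\pi^2)^{1/3}$, attained by $(1+\cos x)/2\pi$ on $[-\pi,\pi]$ (Carlen and Loss, 1993). Thus for $m=0$ and $p=1$, the hardest densities are oscillating perturbations of a raised cosine scaled so that $\theta_1=2M/5$.

**Remark 4.6:** Theorem 3.4 is a second-order counterpart of the logarithmic penalty found by Efromovich and Low (1996) below the threshold, and uses their change-of-measure idea. It is a lower bound only. We have not shown that one estimator attains it for all $p$.

## Appendix

The letter $C$ denotes constants not depending on $n$ or $f$. Since $|f^\dagger|\le1$, each $\theta_s$ with $0\le s\le p$ is bounded on $\mathcal F$.

We use two standard inequalities. The first is Sobolev's, $\|g\|_{L^q}\le C\|g\|_s$ for $1/q=\frac12-s$ and $0\le s<\frac12$. It gives

$$\int g^2f\le\|f\|_{L^4}\|g\|_{L^{8/3}}^2\le C\|g\|_{1/8}^2 .\tag{A.1}$$

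The second says that multiplication is bounded from $H^{s_1}\times H^{s_2}$ to $H^s$ when $s_1,s_2\ge s\ge0$ and $s_1+s_2-s>\frac12$ (see Behzadan and Holst, 2021). With $s_1=p$, $s_2=p-2m$ and $\psi=\psi_f$, it gives

$$\|\psi f\|_0+\|\psi f\|_{p-2m-1/4}\le C.\tag{A.2}$$

**Proof of Lemma 3.1:** The statistic $U(W)$ is the average of $H(X_i-X_j)$ over $i\ne j$, where $H^\dagger(\omega)=\omega^{2m}W(h\omega)$. The formula for the mean follows from (3.1). Let $H_0(x,y)$ be the degenerate part of $H(x-y)$, and define $g$ by $g^\dagger(\omega)=\omega^{2m}\{W(h\omega)-W(0)\}f^\dagger(\omega)$. Hoeffding's decomposition is

$$Z(W)-EZ(W)=\frac2{nr}\sum_i\{g(X_i)-Eg(X_1)\}+\frac{2}{n(n-1)r}\sum_{i<j}H_0(X_i,X_j).\tag{A.3}$$

Put $\beta=2p-4m-\frac14$. Then $0<\beta<2\nu$ and $h^\beta=nr^2h^{1/4}$. Both $|W(u)-W(0)|$ and its square are at most $C|u|^\beta$. Hence (A.1), (A.2) and Parseval's identity give

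$$\int g^2f+\left|\int g\psi f\right|\le Cnr^2h^{1/4}.\tag{A.4}$$

The first term of (A.3) therefore has variance $O(h^{1/4})$. The second term is orthogonal to $\bar\psi$, so $E\{\bar\psi Z(W)\}=O(rh^{1/4})$.

The density of $X_1-X_2$ at $y$ lies between $\theta_0-C|y|^{1/2}$ and $\theta_0$, because $\theta_{1/4}$ is bounded. Also $h^{2m+1}H(h\,\cdot)$ is a fixed bounded function in $L^2$. Thus

$$EH^2(X_1-X_2)=h^{-4m-1}\left\{\pi^{-1}\theta_0\int u^{4m}W^2du+o(1)\right\},\tag{A.5}$$

and $EH_0^4\le Ch^{-8m-3}$.

Let $\mathcal H$ and $\mathcal H_0$ be the operators on $L^2(f)$ with kernels $H(x-y)$ and $H_0$. The dual of (A.1) is $\|\phi f\|^2_{-1/8}\le C\int\phi^2f$. It implies

$$\|\mathcal H_0\|\le\|\mathcal H\|\le C\sup_\omega|\omega|^{1/4}|H^\dagger(\omega)|\le Ch^{-2m-1/4}.$$

Since $|EH_0^2-EH^2|\le2\|\mathcal H\|^2$, formula (A.5) also holds for $H_0$. This proves (a).

If $v\int u^{4m}W^2=0$, part (b) follows from (a). Otherwise we use Theorem 1 of Hall (1984), after a quantile transformation to remove the dependence of $f$ on $n$. That theorem says that $\sum_{i<j}H_0(X_i,X_j)$, divided by its standard deviation, is asymptotically standard normal if

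$$\{\operatorname{tr}\mathcal H_0^4+n^{-1}EH_0^4\}/(EH_0^2)^2\to0 .$$

As $\operatorname{tr}\mathcal H_0^4\le\|\mathcal H_0\|^2EH_0^2$, the ratio is $O\{h^{1/2}+(nh)^{-1}\}$. This proves (b).

For the rest of (c), let $V=(Z_1,\ldots,Z_k,\hat v,\hat\ell)$, $V'=E(V\mid X_2,\ldots,X_n)$ and $D=V-V'$. By symmetry $E\bar\psi G(V)=E\psi(X_1)G(V)$, while $E\psi(X_1)G(V')=0$. Taylor expansion about $V'$ gives

$$|E\bar\psi G(V)|\le C\,E\big|E\{\psi(X_1)D\mid X_2,\ldots,X_n\}\big|+C\,E\{|\psi(X_1)|\,|D|^2\}.\tag{A.6}$$

The last two coordinates of $D$ are bounded by $C/n$, and contribute $O(n^{-1})=o(r)$. Each other coordinate equals $D_1+D_2$, where, with $W=W_j$,

$$D_1=\frac{2}{nr}\{g(X_1)-Eg(X_1)\},\qquad D_2=\frac2{n(n-1)r}\sum_{i\ge2}H_0(X_1,X_i).$$

Consider the first term of (A.6). By (A.4), $D_1$ contributes $O(rh^{1/4})$. The function $\mathcal H_0\psi$ is $H*(\psi f)$ minus its mean, and $H^\dagger$ is supported where $|\omega|\asymp h^{-1}$. By (A.1) and (A.2), its $L^2(f)$ norm is at most $Ch^{p-4m-3/8}$. So $D_2$ contributes at most

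$$Cn^{-3/2}r^{-1}h^{p-4m-3/8}=Crh^{3/8}.$$

For the second term of (A.6), note that

$$\int|\psi|fg^2\le C\|\psi f\|_0\|g\|_{1/4}^2\le Cnr^2,$$

$$E|\psi(X_1)|H^2(X_1-X_2)\le\|\psi f\|_0\|f\|_0\|H\|_0^2\le Cn^2r^2 .$$

Given $X_1$, the summands of $D_2$ are independent with mean zero, and

$$EH_0^2(x,X_2)\le2EH^2(x-X_2)+2EH^2(X_1-X_2).$$

Hence $E|\psi(X_1)|(D_1^2+D_2^2)=O(n^{-1})=o(r)$. ∎

**Proof of Theorem 3.2:** We first replace (3.2) by a finite problem. We then prove the upper bound, the lower bound and (c), in that order.

*The finite problem.* Put $e_j=\int u^{4m}W_j\,du$. Observe independent normal variables $z_1,\ldots,z_k$ with means $\mu_j$ and variances $ve_j$, where $\mu$ belongs to

$$S(\ell)=\left\{\mu:\ \mu_j\ge0,\ \sum u_{j-1}^{2\nu}\mu_j\le\ell\right\}.$$

Let $R_N(v,\ell)$ be the minimax risk for estimating $|\mu|=\sum\mu_j$.

In (3.2) the variables $z_j=\int u^{2m}W_j\,dY$ have this form. Adding $\int u^{2m}W_0\,dY$ to an estimator of $|\mu|$ shows that

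$$R^{1/2}\le R_N^{1/2}+(v/N)^{1/2}+\ell N^{-2\nu}.$$

Conversely, $z$ is sufficient in the submodel $a_\mu=\sum_j\mu_je_j^{-1}u^{2m}W_j$, and

$$\int u^{2p}a_\mu\,du\le(1+N^{-1})^{2\nu}\ell\qquad\text{for }\mu\in S(\ell).$$

So $R_N(v,\ell)\le R\{v,(1+N^{-1})^{2\nu}\ell\}$. Thus $R_N\to R$ uniformly on bounded sets.

*The upper bound.* Let $\bar v=\sup_{\mathcal F}v_f$ and $0<\epsilon<1$. Choose $N$ so that $R_N\le R+\epsilon$ on $[0,\bar v]\times[0,M]$ and $(\bar v/N)^{1/2}+MN^{-2\nu}\le\epsilon$.

At each point $(v,\ell)$ of this rectangle, some estimator in $C_c^\infty(\mathbb R^k)$ has maximum risk below $R(v,\ell)+2\epsilon$. For $v>0$, approximate a bounded, nearly minimax estimator in $L^2$, using as weight the supremum over $S(\ell)$ of the normal densities. For $v=0$, take a function equal to $\sum z_j$ on $S(M)$.

The maximum risk of such an estimator is continuous in $(v,\ell)$, so it stays below $R+3\epsilon$ nearby. Combine finitely many of these estimators by a smooth partition of unity. By convexity of the loss we obtain $G\in C_c^\infty(\mathbb R^{k+2})$ with

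$$\sup_{\mu\in S(\ell)}E\{G(z,v,\ell)-|\mu|\}^2\le R(v,\ell)+3\epsilon\tag{A.7}$$

throughout the rectangle. Since $|E\hat v-v_f|\le CA^{-2p}$, we may choose $A\ge1/\epsilon$ so that replacing $E\hat v$ by $v_f$ alters $G$ by at most $\epsilon$.

Let $T$ be the estimator (2.1). Then $T-\theta_m=\bar\psi+r\{Z(W_0)+G\}$, and Lemma 3.1(c) gives

$$r^{-2}\Delta_n(T,f)=E\{Z(W_0)+G\}^2+o(1)$$

uniformly. Put $\ell_A(f)=E\hat\ell$ and $\mu_j=EZ_j$. Once $Ah\le u_0$ we have $\mu\in S\{\ell_A(f)\}$. By Lemma 3.1(a), the root mean square of $Z(W_0)+|\mu|$ is at most $\epsilon+o(1)$. The variances of $\hat v$ and $\hat\ell$ are $O(n^{-1})$.

Any sequence in $\mathcal F$ has a subsequence along which $v_f$, $\ell_A(f)$ and $\mu$ converge. Along it $(Z_1,\ldots,Z_k)$ tends in law to $z$, by Lemma 3.1(b) applied to linear combinations of the $W_j$. Therefore (A.7) gives

$$\limsup_n\ \sup_{\mathcal F}\ [\,r^{-2}\Delta_n(T,f)-R\{v_f,\ell_A(f)\}\,]\le C\epsilon,$$

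with $C$ independent of $\epsilon$.

Define $T_n^*$ by letting $\epsilon$ tend to zero sufficiently slowly with $n$. Since $\ell_A$ decreases in $A$, for every fixed $A$ we have

$$\limsup_n\ \sup_{\mathcal F}\ [\,r^{-2}\Delta_n(T_n^*,f)-R\{v_f,\ell_A(f)\}\,]\le0.\tag{A.8}$$

Both $v_f$ and $\ell_A(f)$ are continuous on $L^2$. Letting $\delta\to0$ and then $A\to\infty$ gives the upper bound in (3.3).

*The lower bound.* Densities in $C_c^\infty$ with $\theta_p<M$ are dense in $\mathcal F$ in the $H^p$ norm, by cutting off, smoothing, normalizing and dilating. The function $\Gamma$ is continuous in that norm. So we may assume that $f_0$ is such a density. In what follows $\theta_0=\theta_0(f_0)$ and $v=v_{f_0}$.

Fix $N$, $\epsilon>0$, and $\ell>0$ with $(1+N^{-1})^{2\nu}\ell<M-\theta_p(f_0)$. By the minimax theorem (Wald, 1950), $R_N(v,\ell)$ is the supremum of the Bayes risks of finitely supported priors on $S(\ell)$. Choose such a prior $\Pi$ with Bayes risk at least $R_N(v,\ell)-\epsilon$.

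*Step 1: a curve which is almost least favourable at each of its points.* An exact curve would solve $\partial_tf_t=f_t\psi_{f_t}$, as in van der Laan and Gruber (2016). We need only a Taylor polynomial.

Fix an integer $d>4p+1$. Put $f_t=f_0P_t$, where $P_t=1+\sum_{i=1}^dt^iq_i$. Define $(i+1)q_{i+1}$ to be the coefficient of $t^i$ in

$$2P_t\{(-1)^mf_t^{(2m)}-\theta_m(f_t)\}.$$

This coefficient involves only $q_1,\ldots,q_i$, so the $q_i$ are well defined, smooth and bounded. Integrating against $f_0$ gives

$$\partial_t\int f_t=2\theta_m(f_t)\left(1-\int f_t\right)+O(|t|^d).$$

By induction $\int f_0q_i=0$ for each $i$. Hence $f_t$ is a density for small $t$, and its score $s_t=\partial_t\log P_t$ satisfies $\sup|s_t-\psi_{f_t}|=O(|t|^d)$. We restrict $t$ to $|t|\le\eta=h^{1/4}$, so that $\eta^{2d}=O(n^{-1})$.

*Step 2: random oscillations.* Given $\mu$, let $\xi$ be a centred stationary Gaussian process with covariance

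$$\Sigma(x)=\theta_0^{-1}h^{2p}\int\cos(ux/h)\,a_\mu(u)du .$$

Its paths are smooth, and $\Sigma^\dagger(\omega)=\pi\theta_0^{-1}h^{2p+1}a_\mu(h|\omega|)$. We need three properties. In them $g$ is a fixed function in $C_c^\infty$.

(i) On a bounded interval, $\sup\xi^4\le C\int(\xi^4+|\xi^3\xi'|)$. The right side has mean $O(h^{4p-1})$, which tends to zero.

(ii) The variance of $\int g\xi$ is $(2\pi)^{-1}\int\Sigma^\dagger|g^\dagger|^2$, which is smaller than any power of $h$.

(iii) If $w\ge0$ is bounded by a polynomial, then in probability

$$\int wa_{g\xi}\,du\to\theta_0^{-1}\|g\|_0^2\int wa_\mu\,du .$$

To prove (iii), note that

$$Ea_{g\xi}(u)=(2\pi\theta_0)^{-1}\int a_\mu(|u-hy|)\,|g^\dagger(y)|^2dy .$$

This tends to $\theta_0^{-1}\|g\|_0^2a_\mu(u)$ almost everywhere, and is at most $C_i(1+u)^{-i}$ for every $i$. For the Gaussian process $F=(g\xi)^\dagger$,

$$\operatorname{cov}\{|F(\omega)|^2,|F(\omega')|^2\}=\sum_\pm|EF(\omega)\overline{F(\pm\omega')}|^2,$$

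and

$$|EF(\omega)\overline{F(\omega')}|\le Ch^{2p+1}\int|g^\dagger(\omega-y)g^\dagger(\omega'-y)|dy .$$

So the covariance of $a_{g\xi}(u)$ and $a_{g\xi}(u')$ tends to zero for $u\ne u'$, and is at most twice the product of their means. Dominated convergence gives (iii).

Now put

$$f_{t,\xi}=f_t(1+\xi)/c_t,\qquad c_t=1+\int f_t\xi .$$

There is an event $\Omega_\mu$, determined by $\xi$ and of probability tending to one, on which the following hold uniformly in $\xi$ and $|t|\le\eta$:

$$\sup_{\operatorname{supp}f_0}|\xi|=o(1),\qquad |c_t-1|+|\partial_tc_t|\le n^{-2},\qquad \|f_t\xi\|_{2m}^2\le Ch^{2p-4m},$$

$$\theta_p(f_{t,\xi})=\theta_p(f_0)+\int u^{2p}a_\mu\,du+o(1),$$

$$\theta_m(f_{t,\xi})=\theta_m(f_t)+r\{|\mu|+o(1)\},\qquad E_{f_{t,\xi}}Z_j=\mu_j+o(1).$$

To see this, apply (i)–(iii) and (3.1) with $g=f_0$ and $g=f_0q_i$, and with $w=u^{2p}$, $u^{4m}$, $u^{2m}$ and $u^{2m}W_j$. Since $(\int wa_g)^{1/2}$ is a seminorm in $g$, the terms carrying a factor $t^i$ are negligible.

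It remains to bound the cross terms between $f_t$ and $f_t\xi$. In $\theta_p$ the cross term is at most $2\|f_t\|_{2p}\|f_t\xi\|_0=o(1)$. In $\theta_m$ it is $\pm2\int f_t^{(2m)}f_t\xi$, a polynomial in $t$ whose coefficients are covered by (ii). In $EZ_j$ it vanishes in the limit because $f_t^\dagger$ decreases rapidly.

On $\Omega_\mu$, therefore, $f_{t,\xi}\in\mathcal F(f_0,\delta)$ for large $n$. Draw $\mu$ from $\Pi$, and draw $\xi$ conditionally on $\Omega_\mu$. Independently, draw $t$ from the density $\lambda(t)=\eta^{-1}\cos^2(\pi t/2\eta)$ on $[-\eta,\eta]$, which has Fisher information $\pi^2/\eta^2$. Take $f=f_{t,\xi}$.

*Step 3: removal of the first-order error.* We keep the remainder in the van Trees inequality (see Gill and Levit, 1995). Let

$$s=s_t-\partial_t\log c_t,\qquad \bar S=n^{-1}\left\{\lambda'(t)/\lambda(t)+\sum s(X_i)\right\}.$$

We may assume that $T$ is bounded, since truncation to the range of $\theta_m$ reduces its risk. We have $\partial_t\theta_m(f)=\int\psi_fsf$. Integration by parts in $t$, and direct calculation, give

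$$E[\{T-\theta_m(f)\}\bar S]=n^{-1}E\int\psi_fsf,\qquad E\bar S^2=n^{-1}E\int s^2f+\pi^2(n\eta)^{-2}.$$

Hence

$$E\Delta_n(T,f)=E\{T-\theta_m(f)-\bar S\}^2-n^{-1}E\int(\psi_f-s)^2f-\pi^2(n\eta)^{-2}.\tag{A.9}$$

By Steps 1 and 2,

$$\int(\psi_f-s)^2f\le C(n^{-1}+h^{2p-4m}+r^2)=o(nr^2).$$

Also $(n\eta)^{-2}=o(r^2)$. Define

$$T'=r^{-1}\left[T-\theta_m(f_t)-n^{-1}\left\{\lambda'(t)/\lambda(t)+\sum s_t(X_i)\right\}\right].$$

This depends only on $t$ and the data. Equation (A.9) becomes

$$r^{-2}E\Delta_n(T,f)=E\{T'-|\mu|+o(1)\}^2-o(1),\tag{A.10}$$

where both remainders are uniform. It now suffices to find the limiting Bayes risk for $|\mu|$ when $t$ is known.

*Step 4: the remaining experiment.* Let $t=t_n$ be any sequence in $[-\eta,\eta]$. Let $E_0$ refer to sampling from $f_t$. Let $\Lambda_\mu$ be the likelihood ratio, against that law, of the data given $t$ and $\mu$. If $\xi$ and $\tilde\xi$ are independent unconditioned copies, then Step 2 and $1+x\le e^x$ give

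$$E_0\Lambda_\mu^2\le\{1+o(1)\}E\exp\left(n\int\xi\tilde\xi f_t\right)=\{1+o(1)\}\prod_i(1-n^2\kappa_i^2)^{-1/2}.$$

Here the $\kappa_i$ are the eigenvalues of $\Sigma(x-y)$ on $L^2(f_t)$. They are at most $\sup f_t\,\sup\Sigma^\dagger=O(h^{2p+1})=o(n^{-1})$. As in (A.5), $\sum\kappa_i^2=\{\theta_0+o(1)\}\int\Sigma^2$. Therefore

$$\log E_0\Lambda_\mu^2\le\{1+o(1)\}\,n^2h^{4p+1}v^{-1}\int a_\mu^2\,du+o(1).\tag{A.11}$$

Let $L_\mu(z)$ be the likelihood ratio of $\mu$ against $0$ in the finite problem, and let $z$ have mean zero. Since $n^2h^{4p+1}=1$ and $\int a_\mu^2=\sum\mu_j^2/e_j$, inequality (A.11) says that $\limsup E_0\Lambda_\mu^2\le EL_\mu^2(z)$.

By Lemma 3.1(b) and Step 2, $Z=(Z_1,\ldots,Z_k)$ tends in law to $z$ under $E_0$, and to $z+\mu$ given $\mu$. Expanding the square, we obtain for every bounded continuous $\phi$

$$\limsup E_0\{\Lambda_\mu-\phi(Z)\}^2\le E\{L_\mu(z)-\phi(z)\}^2 .$$

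The right side is arbitrarily small when $\phi$ is a high truncation of $L_\mu$.

The Bayes risk given $t$ equals

$$E_0\min_x\sum_\mu\Pi(\mu)(x-|\mu|)^2\Lambda_\mu,$$

where $x$ may be confined to a fixed bounded interval. The minimum is a Lipschitz function of the $\Lambda_\mu$. So this risk converges to the Bayes risk of $\Pi$ in the finite problem. The convergence is uniform in $t$, because $t_n$ was arbitrary.

By (A.10), the lower limit in (a) is at least $R_N(v,\ell)-\epsilon$. Let $\epsilon\to0$, $N\to\infty$ and $\ell\uparrow M-\theta_p(f_0)$. This proves (a) and completes (b).

*Part (c).* Part (a) gives the lower bound $\gamma\sup_{\mathcal F}\Gamma$. Given $f\in\mathcal F$, define a density $g\in\mathcal F$ by $g^\dagger(\omega)=(1-|\omega|/A)_+f^\dagger(\omega)$. Then $\ell_A(f)\le M-\theta_p(g)$ and $v_f\le v_g+CA^{-1/2}$. So (A.8), with $A\to\infty$, gives the same upper bound.

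The inequality $\theta_0\le A/\pi+A^{-2p}\theta_p$ shows that $C_p<\infty$. Dilation leaves $\theta_0\theta_p^{-1/(2p+1)}$ unchanged, whence

$$\sup_{\mathcal F}\Gamma=(2C_p/\pi)^\alpha\max_{0\le x\le M}x^{\alpha/(2p+1)}(M-x)^{2-2\alpha}.$$

The maximum occurs at $x=\zeta M$. ∎

**Proof of Theorem 3.3:** By Lemma 3.1, uniformly over $\mathcal F$,

$$r^{-2}\Delta_n\{U(W)+c_n,f\}=(c_n/r-B_f)^2+v_f\int u^{4m}W^2du+o(1),$$

where $B_f=\int u^{2m}(1-W)a_f\,du$.

For the stated $W$ and $Ah\le b$, we have $M-\ell_A(f)\le b^{2\nu}B_f\le M$. With the stated $c_n$, the limit in (3.3) is therefore at most

$$\tfrac14\ell^2b^{-4\nu}+v_{f_0}Jb^{4m+1}.\tag{A.12}$$

The stated $b$ minimizes (A.12), and the minimum is $\gamma_1\Gamma(f_0)$.

For any other $W$, define $b$ by $b^{-2\nu}=\sup_{u>0}\{1-W(u)\}u^{-2\nu}$. Then $W^2\ge(1-|u/b|^{2\nu})_+^2$, so the variance term is at least that in (A.12).

To bound the bias, take a density $f_1\in C_c^\infty$ close to $f_0$ in $H^p$, a point $u>0$, and $0<\ell'<M-\theta_p(f_1)$. Let $f_2$ be the density proportional to

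$$f_1(x)\left[1+\{2\ell'/\theta_0(f_1)\}^{1/2}(h/u)^p\cos(ux/h)\right].$$

Up to a term of total variation $o(1)$, the measure $y^{2p}\{a_{f_2}(y)-a_{f_1}(y)\}dy$ is positive and tends weakly to a mass $\ell'$ at $u$. Hence $f_2\in\mathcal F(f_0,\delta)$ eventually, and

$$B_{f_2}-B_{f_1}\to\ell'\{1-W(u)\}u^{-2\nu}.$$

Whatever $c_n$ is, one of the two biases is at least half this difference in size. Taking suprema over $u$, $\ell'$ and $f_1$ recovers the first term of (A.12). This proves (a).

For (b), take $v=\ell=1$ in (3.2). Let $b$ minimize (A.12) for these values, and put $w=u^{2m}\{1-(u/b)^{2\nu}\}_+$. Direct integration gives

$$\int w^2=\alpha\gamma_1,\qquad \int u^{2m}w=\gamma_1,\qquad \int w^2\Big/\left(\int u^{2p}w\right)^2=4\tau^2 .$$

Following Donoho and Liu (1991), restrict $a$ to the permitted multiples of $w$. The problem becomes that of estimating a normal mean, with unit variance, in an interval of length $2\tau$. If $\rho(\tau)$ is the minimax risk of that problem, we obtain

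$$\gamma\ge\gamma_1\rho(\tau)/\alpha,\qquad\text{where }\alpha=\tau^2/(1+\tau^2).$$

Donoho, Liu and MacGibbon (1990) show that $\rho(\tau)\ge0.8\,\tau^2/(1+\tau^2)$. The van Trees inequality gives $\rho(\tau)\ge\tau^2/(\tau^2+\pi^2)$. These yield the two lower bounds.

For strictness we perturb the best affine estimator, in the spirit of Sacks and Strawderman (1982). Put $B=b^{-2\nu}$. The estimator $\int w\,dY+B/2$ has risk at most $\gamma_1$. Its error is

$$\mathcal E=\int w\,d\mathbb B+B/2-x,\qquad x=\int(u^{2m}-w)a\,du\in[0,B].$$

Let $y=\int_{b/2}^bdY$, $c=\int_{b/2}^bw\,du$ and $Q=\exp(By/2c)$. The mean of $y$ is nonnegative and uniformly bounded, so $EQ\ge1$ and $EQ^2\le C$. Gaussian integration by parts gives $E(Q\int w\,d\mathbb B)=\frac12B\,EQ$. Therefore

$$E\{\mathcal E(1-Q)\}=B/2-x-(B-x)EQ\le-B/2 .$$

Adding a small positive multiple of $1-Q$ to the estimator lowers its risk by a fixed amount for every $a$. Thus $\gamma<\gamma_1$. ∎

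**Proof of Theorem 3.4:** By dilation, choose a density $f_0\in C_c^\infty$ with $\theta_p<M$ and $\theta_{p'}<M'$. Truncate $T_n$ to a bounded interval containing the values of $\theta_m$ on both classes. Repeat the construction of the lower bound with

$$h=(cn^{-2}\log n)^{1/(4p+1)},\qquad r=h^{2\nu},$$

where $c>0$ is small. Steps 1 to 3 and (A.11) remain valid, since they do not use Lemma 3.1 and their remainders still vanish.

First take $\xi=0$. Then $f_t\in\mathcal F_{p',M'}$ for large $n$, and the hypothesis and (A.9) give

$$E_0T'^2\le Cr^{-2}\{n^{-2\alpha-\epsilon}+(n\eta)^{-2}\}=O(n^{-\epsilon'}).$$

Here $\epsilon'=\min\{\epsilon,1/(4p+1)\}$, and the expectation includes $t$.

Next fix $\mu\ne0$ in $S(\ell)$. For small $c$, (A.11) gives $E_0\Lambda_\mu^2=O(n^{\epsilon'/2})$ uniformly in $t$. By the Cauchy–Schwarz inequality, $E_0(|T'|\Lambda_\mu)\to0$. So $T'\to0$ in probability under the prior concentrated at $\mu$. Equation (A.10) now gives

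$$\liminf_n\ r^{-2}\sup_{\mathcal F}\Delta_n(T_n,f)\ge|\mu|^2>0 .$$

Since $r^2=(cn^{-2}\log n)^\alpha$, the theorem follows. ∎
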